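# Convergence of Incremental Least-Squares Temporal Difference Learning When the Limiting System Is Singular

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem behind Incremental Least-Squares Temporal Difference Learning (iLSTD) concerns a randomized linear recursion whose coefficient matrices have a negative definite limit. Linearly dependent features violate this hypothesis. We extend the theorem to singular limits that are semistable and solvable, for unbiased randomization of bounded variance and small, non-summable steps.

If the approximating systems have the rank of the limit and finite $p$-variation for some $p<2$, the iterates converge to a solution with probability 1. At $p=2$ they can be unbounded. For averages of bounded i.i.d. samples we need no rank condition. Every such instance belongs to one of four classes, and for each class we find the exact step-size condition for convergence with every solution attainable as a limit. As an application, iLSTD(λ) with uniform selection and its original step sizes converges for every finite discounted Markov chain and every set of features.

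## 1 Introduction

This paper extends the abstract result of Zinkevich [1, Theorem 2], on which the analysis of iLSTD [2] rests. That result builds on [3] and requires the limiting matrix $C^*$ to be negative definite. Dependent features make $C^*$ singular. They arise, for example, in tile coding with two tilings, since the indicators of each tiling sum to the same function.

Recent results on linear stochastic approximation, such as [4], relax the conditions on noise and steps but keep a nonsingular limit. The closest work on singular limits is by Wang and Bertsekas, whose updates are not randomized over coordinates. In [5] they show that sampled coefficients can destroy convergence. They also find special cases, with matching null spaces, in which the residuals converge and, under further conditions, the iterates do too. In [6] they restore convergence by modifying the iteration. Rank deficiency in other temporal difference methods is treated in [7, 8, 9].

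We leave the recursion unmodified and allow both the null space and the range to move. Theorem 1 contains the theorem of [1]. Our main result, Theorem 2, characterizes convergence onto the whole solution set under a square-summability condition. Theorems 5 and 6 identify the critical variation exponent, Theorem 7 classifies i.i.d. sample averages, and Theorem 8 treats iLSTD.

We borrow the separation of fast and slow coordinates from asymptotic integration [10] and adiabatic theory [11]. The supermartingale device comes from [12]. The variation estimate and the use of lacunary loops at $p=2$ go back to Young [13].

## 2 Preliminaries

We use Euclidean and operator norms, and write $\Delta f_t=f_{t+1}-f_t$. A matrix is *semistable* if its nonzero eigenvalues have negative real parts and it has no nontrivial Jordan block at zero.

For $p\ge1$, the *$p$-variation* of a sequence is
$$[f]_p=\sup_{t_0<\dots<t_m}\Big(\sum_i\|f_{t_{i+1}}-f_{t_i}\|^p\Big)^{1/p}.$$
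Its $p$th power is superadditive over intervals. Hence, if $[f]_p<\infty$, the variation on $[s,\infty)$ tends to zero. Young's inequality [13] says that for $p<2$, on any interval starting at $s$,
$$\Big[\,t\mapsto\sum_{s\le j<t}(\Delta f_j)g_j\Big]_p\le c_p[f]_p\big(\|g_s\|+[g]_p\big).\tag{1}$$

Azuma's inequality, for martingale differences with $|\xi_i|\le c_i$, gives
$$\Pr\Big[\max_j\Big|\sum_{i\le j}\xi_i\Big|\ge\eta\Big]\le2\exp\Big(\frac{-\eta^2}{2\sum_i c_i^2}\Big).\tag{2}$$
In particular, a martingale with bounded increments is $O(t^{3/5})$ with probability 1.

Given square matrices $N_t$, put $U_{t,s}=(I+N_{t-1})\cdots(I+N_s)$. This *product converges* if
$$\lim_{s\to\infty}\ \sup_{t\ge s}\|U_{t,s}-I\|=0.\tag{3}$$
It suffices to check (3) along a subsequence of $s$, because $U_{t,s'}=U_{t,s}U_{s',s}^{-1}$. Thus (3) in probability implies (3) with probability 1.

Suppose that $\|U_{t,s}-I\|\le1/2$ throughout an interval, and let $U'$ be the product of the matrices $I+N'_t$. The recursion for $U^{-1}U'$ shows that on this interval
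$$\|U'_{t,s}-U_{t,s}\|\le\tfrac32\Big(\exp\Big(3\sum_{s\le j<t}\|N'_j-N_j\|\Big)-1\Big).\tag{4}$$
So summable perturbations do not affect (3).

## 3 Theoretical Results

The model is that of [1]:
$$y_{t+1}=y_t+\beta_tR_t(C_ty_t+d_t),\qquad y_t\in\mathbf R^n.\tag{5}$$
The steps are deterministic and nonnegative. The history $F_t$ includes $y_t$, $C_t$, $d_t$ and the earlier rounds, but not $R_t$. We write $\mathbf E_t=\mathbf E[\,\cdot\,|F_t]$.

**Assumption 1** *There are $C^*$, $d^*$ and $M$ such that:*

1. *$C^*$ is semistable and $Y^*=\{y:C^*y+d^*=0\}$ is nonempty,*
2. *$C_t\to C^*$ with probability 1,*
3. *$d_t\to d^*$ with probability 1,*
4. *$\mathbf E_tR_t=I$ and $\mathbf E_t\|R_t\|^2\le M^2$,*
5. *$\sum_t\beta_t=\infty$, and*
6. *$\beta_t\le\bar\beta$ for all large $t$.*

The positive constant $\bar\beta\le1/(2M^2)$ depends only on $C^*,d^*,M$ and is fixed in the proof of Theorem 2. After discarding finitely many rounds, we may assume that item 6 always holds.

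Item 1 is necessary for convergence from every starting point, even with constant coefficients and $R_t=I$. A nonzero eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$ makes $\prod(1+\beta_t\zeta)$ diverge. A Jordan block at zero, or an empty $Y^*$, causes growth like $\sum\beta_t$.

Let $r=\operatorname{rank}C^*$ and $k=n-r+1$, and fix $y^\circ\in Y^*$. Split $y-y^\circ$ into coordinates $u$ on the range of $C^*$ and $z'$ on its kernel. Put $z=(z',1)\in\mathbf R^k$ and $x=(u,z)$. Let $\tilde C_t$ and $\tilde R_t$ represent $\left(\begin{smallmatrix}C_t&d_t\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}R_t&0\\0&1\end{smallmatrix}\right)$ in these coordinates. Then
$$x_{t+1}=(I+\beta_t\tilde R_t\tilde C_t)x_t,\qquad
\tilde C_t=\begin{pmatrix}H_t&B_t\\G_t&D_t\end{pmatrix}\to\tilde C^*=\begin{pmatrix}H&0\\0&0\end{pmatrix}.\tag{6}$$
By Lyapunov's theorem, we can choose the coordinates so that $u\cdot Hu\le-c_0\|u\|^2$ for some $c_0>0$.

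We first record what the original conditions on $R_t$ and $\beta_t$ give by themselves.

**Theorem 1** *Given Assumption 1, suppose that $\|R_t\|\le M$ and $\beta_t<vt^{-\mu}$ for some $v,\mu>0$. Then $\operatorname{dist}(y_t,Y^*)=o(1+\|y_t\|)$ with probability 1. If $C^*$ is nonsingular, then $y_t\to-(C^*)^{-1}d^*$ with probability 1.*

**Proof:** As in [1, 3], divide time into blocks $[k_m,k_{m+1})$ whose steps sum to between $T$ and $T+1$. The squared steps in block $m$ sum to $O(m^{-\mu})$. By (2) and Borel–Cantelli, the partial sums of $\beta_t(\tilde R_t-I)$ within block $m$ tend uniformly to zero. Hence so do those of $\beta_t(\tilde R_t\tilde C_t-\tilde C^*)$.

Within a block, both $\|x_t\|$ and $\sum\|\Delta x_t\|$ are $O(\|x_{k_m}\|)$. Summation by parts and Gronwall's inequality give, uniformly in the block,
$$x_t=\prod_{k_m\le j<t}(I+\beta_j\tilde C^*)\,x_{k_m}+o(\|x_{k_m}\|).\tag{7}$$
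Choose $T$ so that the product over each late block shrinks $u$ by a factor of at least 8. This product leaves $z$ fixed.

Put $q_m=\|u_{k_m}\|/\|z_{k_m}\|$. For large $m$, if $q_m>1$, then $\|u\|$ at least halves over the block. This cannot continue forever, because $\|z\|\ge1$. Once $q_m\le1$, we have $q_{m+1}\le q_m/4+o(1)$. Thus $q_m\to0$, and (7) gives $\|u_t\|/\|z_t\|\to0$. In the nonsingular case, $z_t=1$. ■

It remains to understand the motion along $Y^*$. We say that the process **converges fully** if both of the following hold for all large $s$:

- Restarted at time $s$ from any point, with the same realized $C_t,d_t,R_t$, the recursion converges.
- The set of limits obtained in this way is exactly $Y^*$.

Full convergence implies that $y_t$ converges to a point of $Y^*$. It also excludes the possibility that coefficient errors collapse the limits onto a smaller set. If $\ker C^*\subseteq\ker C_t$ for all $t$, translation along $\ker C^*$ shows that it simply means convergence to a solution from every restart.

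Define
$$K_t=G_tH_t^{-1},\qquad L_t=H_t^{-1}B_t,\qquad S_t=D_t-G_tH_t^{-1}B_t.$$
Here $K_t$ and $L_t$ measure the tilt of the range and of the null space, and $S_t$ measures the excess rank. For any sequence $f$, define its moving average by $\bar f_1=0$ and $\bar f_{t+1}=\bar f_t+\beta_t(f_t-\bar f_t)$. Lemma 9, after the references, collects its properties. Put
$$\epsilon_t=\|K_t-\bar K_t\|+\|L_t-\bar L_t\|+\|S_t\|,$$
$$N_t=\big(\beta_tS_t+(\Delta\bar K_t)\bar L_t\big)\big(I+\bar K_t\bar L_t\big)^{-1}.\tag{8}$$
In the finitely many rounds where an inverse does not exist, we set the affected matrices to zero. From now on, $U_{t,s}$ is the product formed from (8).

**Theorem 2** *Given Assumption 1, suppose that with probability 1*
$$\sum_t\beta_t\epsilon_t^2<\infty.\tag{9}$$
*Then, up to an event of probability 0, the process converges fully if and only if the product $U$ converges.*

The criterion does not involve $R_t$. Under (9), therefore, randomization neither creates nor destroys full convergence.

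**Proof:** For any solution of (6), define
$$e_t=u_t+\bar L_tz_t,\qquad w_t=z_t-\bar K_tu_t.$$
Consider a round in which
$$\|\tilde C_t-\tilde C^*\|+\|\bar K_t\|+\|\bar L_t\|\le\eta_0,\tag{10}$$
where $\eta_0$ is a small constant. With $g_t=H_t(u_t+L_tz_t)$, we have
$$\tilde C_tx_t=(g_t,\;K_tg_t+S_tz_t),\qquad g_t=H_te_t+O(\epsilon_t\|z_t\|),$$
$$z_t=(I+\bar K_t\bar L_t)^{-1}(w_t+\bar K_te_t).$$
The matrices $\bar K_{t+1}$ and $\bar L_{t+1}$ are $F_t$-measurable, so
$$\begin{aligned}
\mathbf E_te_{t+1}&=e_t+(\Delta\bar L_t)z_t+\beta_tg_t+\beta_t\bar L_{t+1}(K_tg_t+S_tz_t),\\
\mathbf E_tw_{t+1}&=w_t-(\Delta\bar K_t)u_t+\beta_tS_tz_t+\beta_t(K_t-\bar K_{t+1})g_t.
\end{aligned}$$
Now $\|\Delta\bar K_t\|,\|\Delta\bar L_t\|\le\beta_t\epsilon_t$ and $\|K_t-\bar K_{t+1}\|\le\epsilon_t=O(\eta_0)$. Substituting $u_t=e_t-\bar L_tz_t$ gives
$$\mathbf E_te_{t+1}=(I+\beta_tH)e_t+O\big(\beta_t\eta_0\|e_t\|+\beta_t\epsilon_t\|w_t\|\big),\tag{11}$$
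$$\mathbf E_tw_{t+1}=(I+N_t)w_t+O\big(\beta_t\epsilon_t\|e_t\|+\beta_t\epsilon_t^2\|w_t\|\big).\tag{12}$$
By item 4, the conditional variances of $e_{t+1}$ and $w_{t+1}$ are
$$O\big(\beta_t^2(\|e_t\|^2+\epsilon_t^2\|w_t\|^2)\big).\tag{13}$$
All implied constants depend only on $C^*,d^*,M$. By (11) and (13), we can fix $\eta_0$ and $\bar\beta$ so small that $\|N_t\|\le1/6$ and
$$\mathbf E_t\|e_{t+1}\|^2\le(1-c_0\beta_t)\|e_t\|^2+O(\beta_t\epsilon_t^2\|w_t\|^2).\tag{14}$$
The next lemma controls the accumulated errors.

**Lemma 3** *Let $e_t,v_t,\epsilon_t$ be adapted sequences for $t\ge s$, with $\epsilon_t\ge0$. Let $\tau\ge s$ be a stopping time with $\sum_{s\le t<\tau}\beta_t\epsilon_t^2\le\delta\le1$. Suppose that there are constants $a,b>0$ such that, for $t<\tau$,*
$$\begin{aligned}
\mathbf E_t\|e_{t+1}\|^2&\le(1-a\beta_t)\|e_t\|^2+b\beta_t\epsilon_t^2\|v_t\|^2,\\
\|\mathbf E_t\Delta v_t\|&\le b\beta_t(\epsilon_t\|e_t\|+\epsilon_t^2\|v_t\|),\\
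\mathbf E_t\|\Delta v_t\|^2&\le b\beta_t(\|e_t\|^2+\epsilon_t^2\|v_t\|^2).
\end{aligned}$$
*Then $e_t\to0$ and $v_t$ converges, almost surely on $\{\tau=\infty\}$. Moreover, for a constant $c=c(a,b)$,*
$$\mathbf E_s\sup_{s\le t\le\tau}\|v_t-v_s\|\le c\big(\|e_s\|+\sqrt\delta\,\|v_s\|\big).\tag{15}$$

**Proof:** Stop all sequences at $\tau$. The last two hypotheses give
$$\mathbf E_t\|v_{t+1}\|^2\le(1+4b\beta_t\epsilon_t^2)\|v_t\|^2+2b\beta_t\|e_t\|^2.$$
Hence $V_t=\|v_t\|^2+(2b/a)\|e_t\|^2$ satisfies $\mathbf E_tV_{t+1}\le(1+c_1\beta_t\epsilon_t^2)V_t$ for some $c_1=c_1(a,b)$.

Put $A_t=\sum_{s\le j<t}\beta_j\epsilon_j^2$. Then $Z_t=V_t\exp(-c_1A_t)$ is a nonnegative supermartingale, and so is
$$(\delta-A_t)Z_t+\sum_{s\le j<t}\beta_j\epsilon_j^2Z_j.$$
It follows that $\mathbf E_s\sum_{t<\tau}\beta_t\epsilon_t^2\|v_t\|^2\le\exp(c_1)\,\delta V_s$. Summing the first hypothesis now shows that
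$$J=\sum_{s\le t<\tau}\beta_t(\|e_t\|^2+\epsilon_t^2\|v_t\|^2)\quad\text{satisfies}\quad\mathbf E_sJ=O(\|e_s\|^2+\delta\|v_s\|^2).$$

By Cauchy–Schwarz, $\sum\|\mathbf E_t\Delta v_t\|\le2b\sqrt{\delta J}$. The martingale part of $v_t-v_s$ has conditional second moment at most $b\,\mathbf E_sJ$. So $v_t$ converges, and Doob's inequality gives (15).

On $\{\tau=\infty\}$, convergence of $Z_t$ implies convergence of $\|e_t\|$. The limit is zero, since $J<\infty$ and $\sum\beta_t=\infty$. ■

Returning to Theorem 2, let $\tau(s,\delta)$ be the first $t\ge s$ at which one of the following conditions fails:
$$\text{(10)},\qquad\sum_{j=s}^t\beta_j\epsilon_j^2\le\delta,\qquad\|U_{t,s}-I\|\le\tfrac12.$$
Since $\|N_t\|\le1/6$ before this time, $\|U_{t,s}^{\pm1}\|\le4$ for $t\le\tau$. By (12)–(14), Lemma 3 applies with $v_t=U_{t,s}^{-1}w_t$ to every solution whose value at time $s$ is $F_s$-measurable.

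Let $\Psi_{t,s}$ be the transition matrix of (6). Full convergence means that, for all large $s$, $\Psi_{t,s}$ has a limit $\Psi_{\infty,s}$ with range $\{0\}\times\mathbf R^k$.

*Sufficiency.* Work on the event that $U$ converges. For each $\delta$, we have $\tau(s,\delta)=\infty$ for all large $s$. Applying Lemma 3 to a basis shows that $\Psi_{\infty,s}$ exists and has range inside $\{0\}\times\mathbf R^k$.

Next apply (15) to the $k$ solutions with $e_s=0$ and $w_s$ a standard basis vector. Markov's inequality gives
$$\Pr[\tau(s,\delta)=\infty,\ \operatorname{rank}\Psi_{\infty,s}<k]=O(\sqrt\delta),$$
uniformly in $s$. The rank is nondecreasing in $s$, because $\Psi_{\infty,s}=\Psi_{\infty,s+1}\Psi_{s+1,s}$. Letting $s\to\infty$ and then $\delta\to0$ shows that it is eventually $k$.

*Necessity.* This is the case $s'=\infty$ of the following lemma, which does not assume (9).

**Lemma 4** *Given Assumption 1, let $s'=s'(s)\in(s,\infty]$ be deterministic. Suppose that $\sum_{s\le t<s'}\beta_t\epsilon_t^2\to0$ in probability as $s\to\infty$. Then, on the event of full convergence, $\sup_{s\le t\le s'}\|U_{t,s}-I\|\to0$ in probability.*

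**Proof:** Choose $\delta_s\to0$ such that the sum exceeds $\delta_s$ with vanishing probability, and put $\tau=\tau(s,\delta_s)$. Fix $s_0$, and work on the event that $\Psi_{t,s_0}$ has a limit with range $\{0\}\times\mathbf R^k$. Countably many such events cover full convergence.

The $e$-parts of the columns of $\Psi_{t,s_0}$ tend to zero. Their $w$-parts form a matrix $W_t$ that tends to a matrix of rank $k$. By (15) and the conditional Markov inequality,
$$\sup_{s\le t\le\tau}\|W_t-U_{t,s}W_s\|\to0\quad\text{in probability}.$$
For large $s$, the matrices $W_s$ have bounded right inverses. Hence $\sup_{s\le t\le\tau}\|U_{t,s}-I\|\to0$ in probability.

So the third stopping condition fails at $\tau$ with vanishing probability. The same is true of (10), and of the second condition before time $s'$. Thus $\tau\ge s'$ outside an event of vanishing probability. ■

This completes the proof of Theorem 2. ■

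Condition (9) cannot be omitted. Take $\nu=(1,1)^\top/\sqrt2$, $C_t=-\nu\nu^\top$, $d_t=h_t\nu$ with $h_t$ deterministic, and $y_1=0$. Let $R_t$ be $\operatorname{diag}(2,0)$ or $\operatorname{diag}(0,2)$ with equal probability. Then
$$y_t=\bar h_t\nu+\sum_{j<t}\pm\beta_j(h_j-\bar h_j)\,\nu^\perp,\tag{16}$$
with independent signs. If $h_t\to0$ and the step is constant, this converges exactly when (9) holds, although $N_t=0$ in either case.

We next turn the criterion into conditions on the original coefficients. Let $\rho_t$ be the distance from the matrix $[C_t\ d_t]$ to the matrices of rank at most $r$.

**Theorem 5** *Given Assumption 1, suppose that with probability 1, $\sum_t\beta_t\rho_t<\infty$ and one of the following holds:*

1. *$(C_t,d_t)$ has finite $p$-variation for some $p<2$, or*
2. *$\sum_t\beta_t(\|C_t-C^*\|^2+\|d_t-d^*\|^2)<\infty$.*

*Then the process converges fully with probability 1. In particular, $y_t$ converges to a point of $Y^*$.*

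**Proof:** Near $\tilde C^*$, the matrices $K,L,S$ are Lipschitz functions of $\tilde C$, and $S$ vanishes on matrices of rank $r$. Thus $S_t=O(\rho_t)$ and $\sum\beta_t\|S_t\|<\infty$. In both cases, Lemma 9 gives (9).

In case 2, it also gives $\sum\beta_t\|\bar L_t\|^2<\infty$. Then $\sum\|N_t\|<\infty$ by Cauchy–Schwarz, and $U$ converges.

In case 1, the sequences $\bar K$ and $\bar L(I+\bar K\bar L)^{-1}$ have finite $p$-variation. By (1), so do the partial sums of $N_t$. Let $\eta_s\to0$ be the variation of these partial sums on $[s,\infty)$. Since
$$U_{t,s}=I+\sum_{s\le j<t}N_jU_{j,s},$$
a second use of (1) gives $[U_{\cdot,s}]_p\le c_p\eta_s(1+[U_{\cdot,s}]_p)$ on every finite interval $[s,t]$. For large $s$, this yields $[U_{\cdot,s}]_p\le2c_p\eta_s$, so $U$ converges. In both cases Theorem 2 applies. ■

The exponent is sharp for every admissible choice of steps and randomization.

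**Theorem 6** *Fix $M$ and steps satisfying items 5 and 6 of Assumption 1, with $C^*=\operatorname{diag}(-1,0)$ and $d^*=0$. There are deterministic coefficients $(C_t,d_t)\to(C^*,d^*)$ of finite 2-variation, with $\rho_t=0$ and $C_t$ symmetric negative semidefinite, such that $y_t$ is unbounded with probability 1. This holds for every $y_1$ and every $R_t$ satisfying item 4.*

**Proof:** Put $\nu_t=(\cos\alpha_t,\sin\alpha_t)^\top$, $C_t=-\nu_t\nu_t^\top$ and $d_t=h_t\nu_t$. Let the point $\alpha_t+ih_t$ run successively through the loops
$$\Gamma_m(\omega)=\frac1m\sum_{j=1}^{m^2}2^{-j}\big(\exp(i4^j\omega)-1\big),\qquad0\le\omega\le2\pi.$$
They start and end at zero and satisfy $|\Gamma_m|\le2/m$. Also,
$$|\Gamma_m(\omega)-\Gamma_m(\omega')|\le\frac1m\sum_j2^{-j}\min(2,4^j|\omega-\omega'|)=O\big(|\omega-\omega'|^{1/2}/m\big).$$
So their concatenation has squared 2-variation $O(\sum m^{-2})$. On the other hand, orthogonality of the frequencies gives
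$$-\oint_{\Gamma_m}h\,d\alpha=\frac{\pi}{m^2}\sum_{j=1}^{m^2}4^j4^{-j}=\pi.$$

Let $\ell_m$ be the length of $\Gamma_m$. Traverse it in arcs of length $\beta_t\eta_m$, shortening the last arc if necessary. Define $A_t=-\sum_{j<t}h_j\Delta\alpha_j$. During loop $m$, we have $|A_t|\le J_m:=2\sum_{l\le m}\ell_l$, and the steps sum to at most $\ell_m/\eta_m+1$.

For this proof, set $\epsilon_t=\eta_m(1+J_m)$ during loop $m$. Choose the $\eta_m$ so small that $\sum\ell_m\eta_m<\infty$, $\sum\beta_t\epsilon_t^2\le1$, and $\sup\epsilon_t$ is as small as needed below. The Riemann sum over loop $m$ has error at most $\ell_m\eta_m$. Hence $A_t=\pi m+O(1)$ at the end of that loop.

Let $e_t=\nu_t\cdot y_t-h_t$ and $w_t=\nu_t^\perp\cdot y_t$, where $\nu_t^\perp=(-\sin\alpha_t,\cos\alpha_t)^\top$. Then
$$\begin{aligned}
\mathbf E_te_{t+1}&=\big(h_t+(1-\beta_t)e_t\big)\cos\Delta\alpha_t+w_t\sin\Delta\alpha_t-h_{t+1},\\
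\mathbf E_tw_{t+1}&=w_t\cos\Delta\alpha_t-\big(h_t+(1-\beta_t)e_t\big)\sin\Delta\alpha_t.
\end{aligned}$$
Both conditional variances are at most $M^2\beta_t^2e_t^2\le\beta_te_t^2/2$. Since $|\Delta\alpha_t|,|\Delta h_t|\le\beta_t\eta_m$, the vector $v_t=(w_t-A_t,1)$ satisfies
$$\begin{aligned}
\mathbf E_te_{t+1}&=(1-\beta_t)e_t+O\big(\beta_t\epsilon_t(|e_t|+\|v_t\|)\big),\\
\mathbf E_t\Delta v_t&=O\big(\beta_t\epsilon_t|e_t|+\beta_t\epsilon_t^2\|v_t\|\big).
\end{aligned}$$
For small $\sup\epsilon_t$, Lemma 3 applies with $\tau=\infty$. So $w_t-A_t$ converges, and $y_t$ is unbounded. ■

We now drop the rank condition and consider sample averages. Suppose that
$$\tilde C_t=\frac1t\sum_{j\le t}X_j,$$
where the $X_j$ are bounded and i.i.d. with mean $\tilde C^*$. Let $X,X'$ be independent samples, with blocks $X^{ab}$ as in (6). Define
$$q(X,X')=X^{21}H^{-1}(X')^{12},\qquad T_t=\sum_{j\le t}\beta_j.$$

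**Theorem 7** *Given Assumption 1 and such sample averages, take the first row of the table that applies. The probability of full convergence is 1 if the step condition in that row holds, and 0 otherwise.*

| Class | Samples | Step condition | Equivalent form for nonincreasing steps |
|---|---|---|---|
| I | $\Pr[X^{22}\ne0]>0$ | $\sum\beta_tT_t/t<\infty$ | $\sum\beta_t^2<\infty$ |
| II | $\mathbf E\,q(X,X)\ne0$ | $\sum\beta_t/t<\infty$ | $\sum\beta_t/t<\infty$ |
| III | $\Pr[q(X,X')+q(X',X)\ne0]>0$ | $\sum\beta_tT_t/t^2<\infty$ | $\sum\beta_t^2/t<\infty$ |
| IV | all remaining cases | none | none |

**Proof:** With probability 1, $\tilde C_t-\tilde C^*=O(t^{-2/5})$ and $\Delta\tilde C_t=O(1/t)$. The same bounds hold for $K_t,L_t$ and their increments. Put $Q_t=G_tH^{-1}B_t$. Then
$$S_t=D_t-Q_t+O(t^{-6/5}),\qquad\mathbf E\|D_t\|^2=O(1/t),\qquad\mathbf E\|Q_t\|^2=O(1/t^2).$$

By Lemma 9, $\beta_t\epsilon_t^2$ is $O(\beta_t\|D_t\|^2)$ plus a summable sequence. The same lemma gives
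$$\sum\|\Delta\bar K_t\|\|\bar L_t\|\le\sum\|\Delta\bar K_t\|\|L_t\|+\sum\beta_t\|K_t-\bar K_t\|\|L_t-\bar L_t\|<\infty.$$
Together with Hölder's inequality with three exponents equal to 3, it also gives $\sum\beta_t\|S_t\|\|\bar K_t\|\|\bar L_t\|<\infty$. Therefore
$$\sum_t\|N_t-\beta_t(D_t-Q_t)\|<\infty.\tag{17}$$

Let $\Pi_{t,s}$ be the product of the matrices $I+\beta_jD_j$ in Class I, and of $I-\beta_jQ_j$ in the other classes, where $D_j=0$. We make two reductions.

First, suppose that the step condition holds. In Class I it implies $\sum\beta_t/t<\infty$, and hence $\sum\beta_t(\|D_t\|^2+\|Q_t\|)<\infty$ with probability 1. So (9) holds in every class. By (4), (17) and Theorem 2, it suffices to prove that $\Pi$ converges.

Second, suppose that full convergence has positive probability. Take deterministic finite windows $[s,s')$, requiring in Class I that $\sum_{s\le t<s'}\beta_t/t\to0$. By Lemma 4, (4) and (17), there is a subsequence of $s$ along which
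$$\max_{s\le t\le s'}\|\Pi_{t,s}-I\|\to0\tag{18}$$
with positive probability. This event is invariant under finite permutations of the samples. By the Hewitt–Savage law, it has probability 1. When the step condition fails, it thus suffices to choose windows that contradict (18).

*Class IV.* By continuity, $q(X,X')+q(X',X)$ vanishes for all pairs in the support of the samples. So $Q_t=t^{-2}\sum_{i,j\le t}q(X_i,X_j)=0$, and $\Pi=I$.

*Class II.* If $\sum\beta_t/t<\infty$, then $\sum\beta_t\|Q_t\|<\infty$ and $\Pi$ converges. Otherwise choose windows with $\sum_{s\le t<s'}\beta_t/t\to1$, and put $Z=\sum_{s\le t<s'}\beta_tQ_t$. The recursion for $\Pi$ gives
$$\|Z\|\le\Big(1+\sum_{s\le t<s'}\beta_t\|Q_t\|\Big)\max_{s\le t\le s'}\|\Pi_{t,s}-I\|.$$
The sum in parentheses, and hence $Z$, is bounded in $L^2$. So (18) forces $\mathbf EZ\to0$. But $\mathbf EQ_t=\mathbf E\,q(X,X)/t$, so $\mathbf EZ\to\mathbf E\,q(X,X)\ne0$.

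*Classes I and III.* In Class I, set $\kappa=1$ and $\Sigma_t=tD_t$. In Class III, set $\kappa=2$ and $\Sigma_t=-t^2Q_t$. In either case, $\Sigma_t$ is a martingale in the filtration of the samples.

We compute moments in the Frobenius norm. The $L^2$ and $L^4$ norms of $\Delta\Sigma_t$ both have order $t^{(\kappa-1)/2}$. This is immediate in Class I. In Class III, the upper bound follows from boundedness and independence, and the lower bound follows from
$$\mathbf E\|\Delta\Sigma_t\|^2=\mathbf E\|q(X,X)\|^2+t\,\mathbf E\|q(X,X')+q(X',X)\|^2.$$

For a window $[s,s')$ with $s\ge2$, put $a_t=\beta_tt^{-\kappa}$ and $b_t=\sum_{t\le j<s'}a_j$. Define
$$Z=\sum_{s\le t<s'}a_t\Sigma_t=b_s\Sigma_s+\sum_{s\le t<s'}b_{t+1}\Delta\Sigma_t,\qquad\sigma^2=\mathbf E\|Z\|^2.$$
The two expressions for $Z$ give
$$\sigma^2\asymp b_s^2s^\kappa+\sum_tb_{t+1}^2t^{\kappa-1},\qquad
\sigma^2\asymp\sum_ta_tb_tt^\kappa=\sum_{s\le t<s'}\frac{\beta_t(T_t-T_{s-1})}{t^\kappa}.\tag{19}$$
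Burkholder's and Minkowski's inequalities give $\mathbf E\|Z\|^4=O(\sigma^4)$. Moreover, telescoping shows that for $s\le t\le s'$,
$$\begin{aligned}
(I+b_t\Sigma_t)\Pi_{t,s}=I+b_s\Sigma_s&+\sum_{s\le j<t}b_{j+1}(\Delta\Sigma_j)\Pi_{j,s}\\
&+\sum_{s\le j<t}a_jb_{j+1}\Sigma_{j+1}\Sigma_j\Pi_{j,s}.
\end{aligned}\tag{20}$$
Stop when $\|\Pi_{t,s}-I\|$ first exceeds 1. By (19), the maximum of the first sum then has $L^2$ norm $O(\sigma)$, and the maximum of the second has mean $O(\sigma^2)$.

If the step condition holds, take $s'=\infty$. Then $\sigma\to0$ as $s\to\infty$. The series $\sum b_{t+1}\Delta\Sigma_t$ converges almost surely, so $b_t\Sigma_t\to0$ by Kronecker's lemma. Now (20) gives (3) for $\Pi$ in probability, and hence with probability 1.

If the step condition fails, then for each $s$, $\sigma\to\infty$ as $s'\to\infty$. Increasing $s'$ by one changes $\sigma$ by $O(s^{-1/2})$. We can therefore choose windows with $\sigma\to\sigma_0$, for any fixed $\sigma_0>0$. They are admissible in Class I, since (19) gives $b_s=O(s^{-1/2})$. At $t=s'$, equation (20) reads
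$$\Pi_{s',s}-I=Z+\sum_jb_{j+1}(\Delta\Sigma_j)(\Pi_{j,s}-I)+\sum_ja_jb_{j+1}\Sigma_{j+1}\Sigma_j\Pi_{j,s}.$$
Under (18), the left side tends to zero. The first sum tends to zero in probability, because stopping when $\|\Pi_{j,s}-I\|>\eta$ bounds its $L^2$ norm by $O(\eta\sigma_0)$. Markov's inequality for the last sum then gives, along the subsequence,
$$\limsup\Pr[\|Z\|\ge\sigma_0/2]=O(\sigma_0).$$
The Paley–Zygmund inequality bounds this probability below by a positive constant independent of $\sigma_0$. For small $\sigma_0$, this is a contradiction.

Finally, nonincreasing steps satisfy $T_t\ge t\beta_t$, so each step condition implies the form in the last column. The converse in Class I follows from Cauchy–Schwarz and Hardy's inequality. In Class III it follows from $2\beta_j\beta_t\le\beta_j^2+\beta_t^2$. ■

All four classes occur with $n=2$. Average the samples $C=\left(\begin{smallmatrix}-1&0\\\xi&0\end{smallmatrix}\right)$ and $d=(\zeta,\chi)^\top$, where each of $\xi,\zeta,\chi$ is either zero or a random sign. A random $\chi$ gives Class I. With $\chi=0$, equal signs $\xi=\zeta$ give Class II, independent signs give Class III, and $\xi=0$ gives Class IV. In these examples $\ker C^*\subseteq\ker C_t$, so the table decides ordinary convergence to a solution from every restart.

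It remains to treat iLSTD(λ). Let $i_t$ be the states of a finite Markov chain, with feature vectors $\phi(i)$ and rewards that are a function of the transition. Let $0\le\gamma<1$ and $0\le\lambda\le1$. The trace is $\mathbf z_t=\gamma\lambda\mathbf z_{t-1}+\phi(i_t)$, and
$$\mathbf A_t=\sum_{j\le t}\mathbf z_j\big(\phi(i_j)-\gamma\phi(i_{j+1})\big)^\top,\qquad\mathbf b_t=\sum_{j\le t}\mathbf z_j\operatorname{reward}(i_j,i_{j+1}).$$
As in [1], the algorithm with weights $\theta_t$ and learning rates $\alpha_t$ is the instance of (5) in which:

1. $y_t=\theta_t$,
2. $\beta_t=t\alpha_t/n$,
3. $C_t=-\mathbf A_t/t$,
4. $d_t=\mathbf b_t/t$, and
5. $R_t$ is $n$ times the projection onto an independently and uniformly chosen coordinate.

**Theorem 8** *For every finite chain and every choice of features, there is a $\bar\beta>0$ with the following property. Suppose that $\sum\beta_t=\infty$ and $\beta_t\le\bar\beta$ eventually. Suppose also that the chain starts in a recurrent state or that $\sum\beta_t/t<\infty$. Then, with probability 1, $\theta_t$ converges to a solution of the TD(λ) equations for the recurrent class that the chain enters. The step sizes of [1] always meet these conditions.*

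**Proof:** Condition on the history up to entry into a recurrent class. Let $P$, $\pi$ and $\Phi$ be the transition matrix, stationary law and feature matrix of this class.

For a function $\psi$ of a transition, put $g(i)=\sum_{i'}P_{ii'}\psi(i,i')$ and $f=(I-\gamma\lambda P)^{-1}g$. The following quantities differ only by bounded terms and martingales with bounded increments:
$$\sum_{j\le t}\mathbf z_j\psi(i_j,i_{j+1}),\qquad\sum_{j\le t}\mathbf z_j\big(f(i_j)-\gamma\lambda f(i_{j+1})\big),$$
$$\sum_{j\le t}\phi(i_j)f(i_j),\qquad t\sum_i\pi_i\phi(i)f(i).$$
The first comparison uses conditional means, the second uses the trace recursion, and the third uses Poisson's equation for a finite irreducible chain. By (2), $C_t$ and $d_t$ converge at rate $O(t^{-2/5})$, and
$$C^*=-\Phi^\top\operatorname{diag}(\pi)(I-P_\lambda)\Phi,\qquad P_\lambda=\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}.$$
Their increments are $O(1/t)$, so Lemma 9 gives finite $p$-variation for all $p>1$.

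In $L^2(\pi)$, the norm of $P_\lambda$ is at most $\gamma(1-\lambda)/(1-\gamma\lambda)<1$. Let $V$ be the span of the feature vectors of the class. Then $C^*$ vanishes on $V^\perp$, maps into $V$, and is negative definite on $V$. Also $d^*\in V$. Thus Assumption 1 holds with $r=\dim V$. We take the smallest $\bar\beta$ over the finitely many classes.

If the chain starts in the class, all traces lie in $V$, and $\rho_t=0$. Otherwise their components in $V^\perp$ decay geometrically, and $\rho_t=O(1/t)$. In both cases, Theorem 5 applies. ■

All solutions differ by elements of $V^\perp$, so the limiting predictions on the class are those of the TD(λ) fixed point. The limiting weights need not be those of TD(λ). With one state, feature vector $\nu=(1,1)^\top/\sqrt2$, reward 1 and $\gamma=0$, iLSTD started at zero follows (16) with $h_t=1$. Its limit has a nondegenerate random component along $\nu^\perp$, whereas TD(λ) never leaves the span of $\nu$.

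## References

[1] M. Zinkevich. The theoretical foundation for incremental least-squares temporal difference learning. Technical Report TR 06-00, University of Alberta, 2006.

[2] A. Geramifard, M. Bowling, M. Zinkevich, and R. S. Sutton. iLSTD: Eligibility traces and convergence analysis. *Advances in Neural Information Processing Systems 19*, pages 441–448, 2006.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[4] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

[5] M. Wang and D. P. Bertsekas. On the convergence of simulation-based iterative methods for solving singular linear systems. *Communications in Information and Systems*, 13, 2013.

[6] M. Wang and D. P. Bertsekas. Stabilization of stochastic iterative methods for singular and nearly singular linear systems. *Mathematics of Operations Research*, 39, 2014.

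[7] D. P. Bertsekas. Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control*, 56, 2011.

[8] J. Wang and S. Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. arXiv preprint, 2024.

[9] H. Na and D. Lee. R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.

[10] Z. Benzaid and D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. *Studies in Applied Mathematics*, 77, 1987.

[11] T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5, 1950.

[12] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

[13] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

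**Lemma 9** *Let $\beta_t\in[0,1]$ with $\sum\beta_t=\infty$. Let $f_t\to0$, and set $f_0=0$. Then $\bar f_t\to0$ and, for every $p\ge1$,*
$$[\bar f]_p\le[f]_p,\qquad\sum\beta_t\|f_t-\bar f_t\|^2\le[f]_2^2,\qquad\sum\beta_t\|\bar f_t\|^p\le\sum\beta_t\|f_t\|^p.$$
*If $f_t=O(t^{-2/5})$ and $\Delta f_t=O(1/t)$, then $[f]_p<\infty$ for all $p>1$, and $\sum t^{-2/5}\|\Delta\bar f_t\|<\infty$.*

**Proof:** Hold $f$ fixed, and mark each time $t\ge1$ independently with probability $\beta_t$. Let $m(t)$ be the last mark strictly before $t$, or 0 if there is none. Then $\bar f_t=\mathbf Ef_{m(t)}$. Since $m(t)\to\infty$, we have $\bar f_t\to0$.

The function $m$ is nondecreasing, so convexity gives the first inequality. By Jensen's inequality, the other two sums are at most
$$\mathbf E\sum_{t\text{ marked}}\|f_t-f_{m(t)}\|^2\qquad\text{and}\qquad\mathbf E\sum_{t\text{ marked}}\|f_{m(t)}\|^p,$$
which are bounded as claimed.

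Now assume the two rates, and put $\omega_t=t^{-1-2(p-1)/5}$. For $1\le i<j$,
$$\|f_j-f_i\|^p=O\Big(\sum_{i\le t<j}\omega_t\Big).$$
If $j\le2i$, this follows by bounding one factor by $\sum_{i\le t<j}\|\Delta f_t\|$ and the rest by $O(i^{-2(p-1)/5})$. If $j>2i$, the left side is $O(i^{-2p/5})$, and the terms with $t<2i$ already suffice. Since $\sum\omega_t<\infty$ for $p>1$, the variation is finite.

Finally,
$$\sum_tt^{-2/5}\|\Delta\bar f_t\|\le\mathbf E\sum_{t\text{ marked}}t^{-2/5}\sum_{m(t)\le j<t}\|\Delta f_j\|\le\sum_{j\ge0}(j+1)^{-2/5}\|\Delta f_j\|<\infty.$$
■
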